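# Under Repeated Presentations, TD(λ) Can Fail Where TD(0) and TD(1) Both Succeed

Claude

*Autonomous unpublished manuscript*

**Keywords:** Prediction, temporal differences, eligibility traces, sample complexity, lower bounds

**Abstract.** This article studies the predictions that linear TD(λ) reaches when a finite training set is presented until the weights converge. The setting is that of Sutton (1988): an absorbing Markov chain, linearly independent observation vectors, and one undiscounted outcome per sequence, here in $[0,1]$. We show that, if the number of states may grow in proportion to the number of sequences, then the error as a function of λ can approximate any continuous curve with values in $[0,1]$ that vanishes at both ends. Thus TD(0) and TD(1) can be almost exactly right while every λ from 0.01 to 0.99 is almost maximally wrong. We then determine the size of the effect. At a state that begins $k$ sequences, in chains with $n\le k$ nonterminal states, the worst-case mean absolute error for each fixed $0<\lambda<1$ is of order $1/\sqrt k+n/k$. The second term is absent at both extremes.

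## 1. Introduction

The TD(λ) procedures of Sutton (1988) join two classical ways of learning from a finite training set. If the set is presented repeatedly, TD(1) averages the outcomes that followed each state, as the Widrow-Hoff rule does. TD(0), by Sutton's Theorem 3, finds the predictions of the maximum-likelihood Markov model. For the procedures in between, that article offers an experiment. Its Figure 3 shows that, on a five-state random walk, their errors lie between those of the two extremes.

How much of this picture could be made a theorem? A modest hope is that an intermediate procedure is accurate whenever both extremes are. Suppose, for example, that a game record contains a million games played from one position. Their average result estimates the value of that position to about one part in a thousand, however many other positions the game has. TD(0) and TD(1) both attain this accuracy, and one would expect the same of TD(1/2).

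We show that this expectation is false, even though the process is Markov and its ideal predictions can be represented exactly. There are three results, all for repeated presentations and final outcomes in $[0,1]$.

First, on chains whose size is proportional to the number of training sequences, the graph of error against λ can approximate any continuous function from $[0,1]$ to $[0,1]$ that vanishes at both ends (Theorem 1).

Second, for every $\lambda<1$ and $4\le n\le k$, there is a chain with at most $n$ nonterminal states on which the mean absolute error, at a state that begins $k$ sequences, is at least

$$c\left(\frac1{\sqrt k}+\frac{\lambda n}{k}\right),$$

where $c>0$ is an absolute constant (Theorem 2). The second term does not fade as λ approaches 1, although it is absent at $\lambda=1$.

Third, this lower bound is tight up to a factor depending only on λ (Theorem 3). The matching upper bound holds on every absorbing chain, however long its sequences are and however rarely its other states are visited. For fixed $0<\lambda<1$, a small error $\epsilon$ at a starting state therefore costs on the order of $1/\epsilon^2+n/\epsilon$ sequences from that state in the worst case. The extremes need only order $1/\epsilon^2$.

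It was known that cycles can bias TD estimates (Grünewälder & Obermayer, 2011), and that TD(λ) can predict badly when the ideal predictions cannot be represented (Bertsekas, 1995). To our knowledge, neither an unbounded separation of the intermediate procedures from both extremes in this setting, nor their worst-case rate, has been established before.

Section 2 describes the limit of TD(λ) by a random walk on the training set. Section 3 finds a small bias in a two-state example and amplifies it. Section 4 proves the lower and upper bounds. Section 5 discusses their scope, and Section 6 reviews earlier work.

## 2. Repeated presentations as a walk on the training set

### 2.1 The prediction problem

An absorbing Markov chain has $n$ nonterminal states, with linearly independent observation vectors. Each sequence ends with an outcome $z\in[0,1]$ whose distribution depends on the terminal state. The ideal prediction for state $i$ is $V(i)=E\{z\mid i\}$.

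A training set consists of independent sequences. Their starting states are prescribed unless a starting distribution is mentioned. Upper bounds for prescribed starts apply to random starts by conditioning.

Linear TD(λ) uses the increments

$$\Delta w_t=\alpha(P_{t+1}-P_t)\sum_{j\le t}\lambda^{t-j}x_j,\qquad P_t=w^Tx_t,$$

with the outcome serving as the prediction after the last observation. The weights are changed after each complete presentation of the training set.

Call an occurrence of a nonterminal state in the training set a *visit*. For a visit $t$, let $q_t$ be its state, $t^-$ the preceding visit in its sequence, and $t^+$ the following visit or outcome. For small α, the predictions at visited states converge to the unique solution $P_\lambda$ of

$$
\begin{aligned}
P_\lambda(a)&=\text{the mean of }U(t)\text{ over the visits }t\text{ to }a,\\
U(t)&=\begin{cases}z&\text{if }t^+\text{ is the outcome }z,\\ \lambda U(t^+)+(1-\lambda)P_\lambda(q_{t^+})&\text{otherwise.}\end{cases}
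\end{aligned}\tag{1}
$$

This is Theorem A.1 of the Appendix. The quantity $U(t)$ is the λ-return of Watkins (1989). We assign the prediction $1/2$ to unvisited states.

If $k\ge1$ sequences begin at $i$, then $P_0(i)$ and $P_1(i)$ are both unbiased, with mean absolute error less than $1/\sqrt k$ (Theorem A.2). We will compare the intermediate procedures with this standard.

### 2.2 The λ-walk

Equation (1) describes a random walk on the visits, which we call the *λ-walk*. On departing from $t$, the walk arrives at $t^+$. If this is an outcome, it stops. Otherwise it tosses a coin. With probability λ it departs next from $t^+$. With probability $1-\lambda$ it *jumps*, departing next from a uniformly chosen visit to the same state, possibly $t^+$ itself.

The walk stops with probability one, because it always has a positive chance of following its present sequence to the end. By (1), $U(t)$ is its expected outcome after departing from $t$. Hence $P_\lambda(i)$ is its expected outcome when it first departs from a uniformly chosen visit to $i$.

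For this starting rule, let $\nu(t)$ be the expected number of departures from $t$. Put $\nu(t^-)=0$ when $t$ begins a sequence.

**Lemma 1** *If $\lambda<1$ and $k\ge1$ sequences begin at $i$, then $\nu(t)\le 1/((1-\lambda)k)$ for every visit $t$.*

PROOF: Let $d_a$ be the number of visits to $a$. Then ν is the least nonnegative solution of

$$\nu(t)=\lambda\nu(t^-)+g(q_t),\qquad g(a)=\frac{1}{d_a}\Big(\mathbf 1\{a=i\}+(1-\lambda)\sum_{t:\,q_t=a}\nu(t^-)\Big).\tag{2}$$

Substitute the constant $1/((1-\lambda)k)$ for ν on the right. At least $k$ visits to $i$ have no predecessor, and their missing terms offset the indicator. The right side is therefore at most the same constant. Iterating (2) from zero gives the bound. ■

## 3. Examples of misprediction by intermediate methods

On a chain with cycles, the λ-walk can use the same observed transition twice, so it need not behave like a fresh sequence. At the two extremes the resulting errors cancel on average. The first example shows that the cancellation fails in between, and the second makes the failure large.

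### 3.1 A two-state example

A *cell* has two sides, $A$ and $B$. A sequence entering a side makes a *stay* there. It then crosses to the other side with probability $p$. Otherwise it leaves the cell, by exit 0 from side $A$ or by exit 1 from side $B$. A sequence entering at $A$ thus leaves by exit 1 with probability

$$\theta=\frac{p}{1+p}.$$

Suppose that the training set contains exactly two stays on some side. A λ-walk entering one of them leaves by the other with some *switching probability*. We use three kinds of cell.

* In a *plain* cell, a side is one state and a stay is one visit. The switching probability is $(1-\lambda)/2$.
* In a *doubled* cell, a side consists of two states visited in succession. The switching probability is $(1-\lambda^2)/2$.
* In a *slow* cell, used only for $1/2<\lambda<1$, a side is one state with self-transition probability λ. If the two stays have lengths $h_1$ and $h_2$, the switching probability is

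$$\frac{(1-\lambda^{h_1})(1-\lambda^{h_2})}{(1-\lambda^{h_1})+(1-\lambda^{h_2})}.\tag{3}$$

To verify (3), note that a walk entering the first stay jumps with probability $1-\lambda^{h_1}$. After a jump, its chance of leaving by stay $j$ without jumping again is proportional to $1+\lambda+\dots+\lambda^{h_j-1}$, and hence to $1-\lambda^{h_j}$.

In every case the switching probability is the same in both directions and is at most $1/2$. For the 0-walk it equals $1/2$.

Now let one *marked* sequence enter at $A$ and one other sequence enter at $B$. Suppose that they cross twice in all. There are three ways for this to happen, each with probability $p^2(1-p)^2$, and each has two stays on each side. Let σ and τ be the switching probabilities at $A$ and $B$. The table gives the probability that a λ-walk arriving with the marked sequence leaves by exit 1.

| Marked sequence | Other sequence | Probability of exit 1 |
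|---|---|---|
| $A\,B\,1$ | $B\,A\,0$ | $(1-\sigma)(1-\tau)\,/\,(1-\sigma\tau)$ |
| $A\,0$ | $B\,A\,B\,1$ | $\sigma(1-\tau)\,/\,(1-\tau(1-\sigma))$ |
| $A\,B\,A\,0$ | $B\,1$ | $(1-\sigma)\tau\,/\,(1-\sigma(1-\tau))$ |

Each entry sums a geometric series. The numerator is the probability of crossing once and leaving. The denominator is one minus the probability of going once around the cycle.

The marked sequence itself takes exit 1 in just one row, so an unbiased walk would have entries summing to 1. The actual sum is $1+F$, where

$$F=\frac{\sigma\tau}{1-\sigma\tau}\left[\frac{(1-\tau)(1-2\sigma)}{1-\tau+\sigma\tau}+\frac{(1-\sigma)(1-2\tau)}{1-\sigma+\sigma\tau}\right]\ge0.\tag{4}$$

For a plain cell, $F$ equals

$$\beta(\lambda)=\frac{4\lambda(1-\lambda)^2}{(3-\lambda)(3+\lambda^2)},$$

and for a doubled cell it equals $\beta(\lambda^2)$. In a plain cell, for instance, the entries are $\frac13,\frac13,\frac13$ at $\lambda=0$ and $1,0,0$ at $\lambda=1$. At $\lambda=\frac13$ they are $\frac12,\frac27,\frac27$, which sum to $\frac{15}{14}$.

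When a cell is lightly used, these three cases account for its bias to leading order.

**Lemma 2** *Let $0<p\le1/2$. Suppose that a marked sequence and $J_A$ others enter a cell at $A$, and that $J_B$ sequences enter at $B$. Suppose that $J_A$ and $J_B$ are independent binomial variables with $EJ_A\le p^6$ and $|EJ_B-p^3|\le p^4$. Let $u_\lambda$ be the probability, given the sequences, that a λ-walk arriving with the marked sequence leaves by exit 1. Then*

$$Eu_\lambda=\theta+p^5\big(EF+O(\lambda p)\big),$$

*where the implied constant is absolute, and $EF$ averages (4) over the lengths of four independent stays.*

PROOF: Regard the cell as an absorbing chain with outcomes 0 and 1. Then $u_0$ is the TD(0) prediction at a starting state, so $Eu_0=\theta$ by Theorem A.2.

Let $S$ be the total number of stays. We claim that

$$|u_\lambda-u_0|\le2\lambda S.\tag{5}$$

For a slow cell this holds because $\lambda>1/2$. For the other cells, couple the two walks until the λ-walk first declines to jump. The chance that this happens is at most λ times the expected number of departures of the 0-walk. By Lemma 1, that number is at most the number of visits, which is at most $2S$.

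If $J_A=J_B=0$, only one exit can be reached, and $u_\lambda=u_0$.

The event $J_A=0$, $J_B=1$ has probability $p^3(1+O(p))$. Condition on it. With fewer than two crossings, again only one exit can be reached. The cases with two crossings contribute $p^2(1-p)^2EF$ to the mean of $u_\lambda-u_0$, and $EF=O(\lambda)$ by (5). The cases with more crossings contribute at most

$$2\lambda\sum_{j\ge3}(j+1)(j+2)p^j=O(\lambda p^3)$$

in absolute value.

In all remaining cases, $J_A+J_B(J_B-1)\ge1$. A sequence makes at most two stays on average. By (5), these cases contribute at most

$$4\lambda\,E\big\{(1+J_A+J_B)\,(J_A+J_B(J_B-1))\big\}=O(\lambda p^6).$$

Here we used the fact that the $j$th factorial moment of a binomial variable is at most the $j$th power of its mean. Adding the contributions proves the lemma. ■

### 3.2 An example with a prescribed error curve

A large pool of cells acts like a coin whose probability of heads is θ for a real sequence and slightly greater for the λ-walk. We build a chain that tosses many such coins and remembers the results. From these results it can estimate λ, and then deliver whatever outcome we choose for that value.

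Let $R(\lambda)$ be the root mean squared difference between $P_\lambda$ and $V$ over all nonterminal states. Its expectation is the quantity estimated in Sutton's Figure 3.

**Theorem 1** *Let $f:[0,1]\to[0,1]$ be continuous, with $f(0)=f(1)=0$, and let $\epsilon>0$. There are positive constants $\mu$, $C$ and $N_0$, depending only on $f$ and $\epsilon$, with the following property. For every $N\ge N_0$, there are an absorbing chain with at most $CN$ states, a starting distribution, and a state $i$ of starting probability μ, such that $V(i)\le\epsilon$ and a training set of $N$ sequences satisfies*

$$E\,|P_\lambda(i)-f(\lambda)|\le\epsilon\quad\text{and}\quad|ER(\lambda)-f(\lambda)|\le3\epsilon\qquad\text{for all }\lambda\in[0,1].$$

PROOF: By Theorem A.3, the map $\lambda\mapsto(\beta(\lambda),\beta(\lambda^2))$ is one-to-one except that it sends both 0 and 1 to the origin. Hence $f$ defines a continuous function on its compact image. By the Tietze extension theorem, there is a continuous $\Phi:\mathbb R^2\to[0,1]$, of compact support, such that

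$$\Phi(\beta(\lambda),\beta(\lambda^2))=f(\lambda).$$

In particular, Φ is uniformly continuous and $\Phi(0,0)=0$. A small $p$ and a large integer $m$ will be chosen below.

*The chain.* There is a *hub* state for each binary string $v$ of length $\ell<2m$. The hub has its own pool of $M_\ell$ cells, which are plain if $\ell<m$ and doubled otherwise. From the hub, a sequence enters side $A$ of a uniformly chosen cell in the pool. Exits 0 and 1 lead to $v0$ and $v1$.

Strings of length $2m$ are terminal. If $r_1$ and $r_2$ are the fractions of ones in the two halves of such a string, its outcome is

$$z=\Phi\left(\frac{r_1-\theta}{p^5},\frac{r_2-\theta}{p^5}\right).$$

For now, let $i$ be the hub of the empty string, and put $L=8/p^3$. A sequence starts at $i$ with probability μ. It starts in the pool of a given hub of length $\ell$ with probability $\mu L^{\ell+1}$, at side $B$ of a uniformly chosen cell. The number μ is fixed by requiring these probabilities to sum to one. Finally, set

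$$M_\ell=\lceil N\mu L^{\ell+1}/p^3\rceil.$$

*The traffic.* A sequence can reach a hub of length $\ell$ only by starting at $i$ or in the pool of one of the hub's proper prefixes. The expected number of such starts is at most $2N\mu L^\ell\le p^6M_\ell/4$. The number of hubs does not depend on $N$. Therefore, with probability tending to one as $N$ grows, the following all hold:

* Some sequence starts at $i$.
* For each hub of length $\ell$, at most $p^6M_\ell$ sequences start where they could reach it.
* The number of sequences starting in its pool is within $p^4M_\ell$ of $p^3M_\ell$.

Condition on an assignment of the sequences to $i$ and to the pools that has these properties.

*The walk.* Run the λ-walk from $i$, revealing the training set one level at a time. When the walk departs from a hub, the sequence that it follows has been determined by its own random choices and by the data at earlier levels. The choices of cells in this hub's pool, and the movements inside them, are independent of that information.

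Lemma 2 therefore applies conditionally. Given the past, the walk's next bit is 1 with probability $\theta+p^5(\beta(\lambda)+O(p))$ at each of the first $m$ levels. At the other levels the same holds with $\beta(\lambda^2)$.

The differences between the bits and their conditional means are uncorrelated and have variance at most $1/4$. Thus

$$E\left|\frac{r_1-\theta}{p^5}-\beta(\lambda)\right|+E\left|\frac{r_2-\theta}{p^5}-\beta(\lambda^2)\right|\le O(p)+\frac1{p^5\sqrt m},$$

uniformly in λ. Choose $p$ small and then $m$ large. By uniform continuity of Φ, the walk's outcome satisfies $E|z-f(\lambda)|\le\epsilon/2$ for every λ.

Since $P_\lambda(i)$ is the mean of this outcome given the training set, Jensen's inequality gives the same bound for $P_\lambda(i)$. For large $N$, removing the conditioning costs at most $\epsilon/2$.

For a real sequence from $i$, the bits are independent with mean θ. Since $\Phi(0,0)=0$, a large enough $m$ also gives $V(i)\le\epsilon$.

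*The error over all states.* So far the chain has $n_0=O(N)$ nonterminal states. Put a deterministic path of $\lceil n_0/\epsilon^2\rceil$ new states in front of the first hub. Move the name $i$ and the starting probability μ to the head of this path. By (1), every state on the path has the same prediction as that hub, and it also has the same ideal prediction. The other states make up at most a fraction $\epsilon^2$ of the total. Hence $R(\lambda)$ is within ε of $|P_\lambda(i)-V(i)|$, and the last claim follows. ■

Taking $f=1$ on $[0.01,0.99]$ gives the example in the abstract. Other choices give error curves with any finite number of peaks and valleys.

## 4. Theory of the worst-case error

The chains of Theorem 1 have a number of states proportional to the number of sequences. We now show that this is necessary for a constant error at a starting state when λ is fixed, and we find the worst-case error for smaller chains.

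### 4.1 A lower bound

**Theorem 2** *There is an absolute constant $c>0$ with the following property. For every $0\le\lambda<1$ and $4\le n\le k$, there is an absorbing chain with at most $n$ nonterminal states, outcomes in $\{0,1\}$, and states $i$ and $j$ such that, with $k$ training sequences from each of them,*

$$E\,|P_\lambda(i)-V(i)|\ge c\left(\frac1{\sqrt k}+\frac{\lambda n}k\right).$$

PROOF: It is enough to obtain each term on a separate chain. If $i$ leads immediately to a fair binary outcome, then $P_\lambda(i)$ is a mean of $k$ fair bits. This gives the first term.

For the second, take $M=\lfloor(n-2)/2\rfloor\ge n/5$ cells. They are plain if $\lambda\le1/2$ and slow otherwise. From $i$, a sequence enters side $A$ of each cell with probability $p^6/k$. From $j$, it enters side $B$ of each cell with probability $p^3/k$. With the remaining probability it ends with outcome 0. The two exits of a cell give outcomes 0 and 1.

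Given that a particular sequence from $i$ enters a particular cell, the numbers of other sequences entering that cell satisfy the hypotheses of Lemma 2. Consequently

$$EP_\lambda(i)-V(i)=\frac{Mp^{11}}k\big(EF+O(\lambda p)\big).\tag{6}$$

If $\lambda\le1/2$, then $EF=\beta(\lambda)\ge\lambda/10$.

If $\lambda>1/2$, let $h_0$ be the least integer with $\lambda^{h_0}\le1/2$. The length $h$ of a stay lies in $[h_0,2h_0-1]$ with probability $\lambda^{h_0-1}(1-\lambda^{h_0})\ge1/4$. In that case $1/8\le\lambda^h\le1/2$. By (3), both switching probabilities lie in $[1/4,7/16]$ with probability at least $4^{-4}$. On that square, (4) is bounded below by a positive constant, and it is never negative.

In both cases $EF\ge c_0\lambda$ for an absolute constant $c_0>0$. A sufficiently small absolute choice of $p$ makes (6) at least a constant times $\lambda n/k$. ■

### 4.2 A matching upper bound

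**Theorem 3** *Let $0\le\lambda<1$ and $H=1/(1-\lambda)$. For any absorbing chain with $n$ nonterminal states and outcomes in $[0,1]$, and any training set of independent sequences of which $k\ge1$ begin at $i$,*

$$E\,|P_\lambda(i)-V(i)|\le\frac{5H}{\sqrt k}+\frac{17H^3\lambda n}{k}.$$

The proof compares TD(λ) with TD(0). The latter depends only on which transitions occurred, while the former also depends on how they were joined into sequences. We rejoin the transitions at one state at a time, and show that each state contributes a bias of order at most $1/k$, however often it is visited.

PROOF: Put $W=H/k$ and $\kappa=17H^3\lambda n/k$. By Lemma 1, $\nu\le W$. We may assume that $\kappa\le1$, since the error never exceeds 1. Let $X=P_\lambda(i)-P_0(i)$. By Theorem A.2, it suffices to prove

$$E|X|\le\kappa+4H/\sqrt k.\tag{7}$$

*Step 1: Dividing the error among the states.* Let $\xi(t)=P_0(q_{t^+})-P_0(q_t)$, using the outcome as the first term when $t$ ends a sequence. Then $|\xi(t)|\le1$. By (1), these numbers sum to zero over the visits to any one state.

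Telescoping along the λ-walk gives $X=\sum_t\nu(t)\xi(t)$. When (2) is substituted, the terms containing $g$ cancel, so

$$X=\lambda\sum_aY_a,\qquad Y_a=\sum_{t:\,q_t=a}\nu(t^-)\xi(t).\tag{8}$$

Telescoping $P_0^2$ in the same way gives

$$\sum_t\nu(t)\xi(t)^2\le1-2\lambda\sum_aP_0(a)Y_a.\tag{9}$$

*Step 2: Rejoining the transitions.* Form a directed multigraph with an edge for each observed transition between nonterminal states. Add a root vertex, an edge from the root to the start of each sequence, and an edge back to the root from its last nonterminal state. The latter edge carries the outcome. Label parallel edges at random, and join the sequences in a uniformly random cyclic order. The result is a circuit that uses every edge once.

All such circuits of a given multigraph have the same probability, since they involve the same product of transition probabilities. From now on we condition on the multigraph, including its outcomes. This fixes $P_0$ and the value of ξ on each edge, and leaves the circuit uniformly distributed.

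Fix a state $a$ with $d$ visits. If $d=1$ then $Y_a=0$, so suppose that $d\ge2$. Cut the circuit at these visits into $d$ *pieces*, and condition on the pieces. Their cyclic order is uniform. Let $\pi r$ denote the piece following $r$.

Let $\xi_r$ and $U_r$ be the values of ξ and $U$ for the departure that begins $r$. Let $\nu_r$ be the expected number of arrivals at $a$ along the last edge of $r$, which is zero if that edge comes from the root. Then

$$Y_a=\sum_r\nu_r\xi_{\pi r},\qquad\sum_r\xi_r=0.$$

The numbers $\nu_r$ and $U_r$ depend on π, but $\xi_r$ does not.

For distinct pieces $r$ and $s$, we define an order $\pi'$ in which $s$ follows $r$. Write $s=\pi^jr$, with $1\le j<d$. If $j=1$, change nothing and put $Z=\emptyset$. Otherwise let $l=\lfloor(j+d-1)/2\rfloor$, and exchange the adjacent blocks

$$(\pi r,\dots,\pi^{j-1}r)\quad\text{and}\quad(\pi^jr,\dots,\pi^lr).$$

Only the three pieces in $Z=\{r,\pi^{j-1}r,\pi^lr\}$ receive new successors, and $\pi'Z=\pi Z$. Our choice of $l$ has the following *spacing property*: as $j$ varies, each of the distances $j-1$, $l$ and $l-j+1$ takes any given value at most twice.

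The construction commutes with relabelings of the pieces other than $r$ and $s$. Hence $\pi'$ is uniform among the cyclic orders in which $s$ follows $r$. Use primes for quantities computed under $\pi'$, and write $\langle\cdot\rangle$ for $(d-1)^{-1}\sum_{r\ne s}$, the sum being over ordered pairs. For every function Ψ,

$$E\sum_r\Psi(\pi,r,\pi r)=E\langle\Psi(\pi',r,s)\rangle.\tag{10}$$

In particular, if φ is any function of the circuit with $|\phi|\le1$, then

$$E\{\phi Y_a\}=E\langle\phi\,\nu_r\xi_s\rangle+E\langle\phi\,(\nu'_r-\nu_r)\xi_s\rangle+E\langle(\phi'-\phi)\,\nu'_r\xi_s\rangle.\tag{11}$$

Since $\sum_{s\ne r}\xi_s=-\xi_r$, the first term is at most $2W$ in absolute value.

*Step 3: The response of the walk.* Let $T(u,r)$ be the probability that a walk departing along the first edge of $u$ next arrives at $a$ along the last edge of $r$. The matrix $T$ does not depend on π, and its row sums are at most 1.

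Its column sums are also at most 1. To see this, start one walk from every visit to $a$ and stop each on arrival at $a$. At visits to other states, the expected departure counts satisfy (2) without the indicator. As in Lemma 1, they are bounded by the constant 1.

Let Π be the permutation matrix with $\Pi(r,\pi r)=1$, and put

$$B=\sum_{j\ge0}T(\lambda\Pi T)^j.$$

The column sums of $B$ are at most $H$. The entry $B(u,r)$ is the expected number of arrivals along $r$, after a departure along $u$, that precede the first jump at $a$.

Let $G(u,r)$ be the expected number of all arrivals along $r$ after that departure, and let $\gamma_r$ be its mean over $u$. Let $h_u$ be the probability that the walk stops without jumping at $a$. Then

$$G(u,r)=B(u,r)+(1-h_u)\gamma_r.$$

Averaging over $u$ gives $\gamma_r\sum_uh_u=\sum_uB(u,r)\le H$. Also $\sum_uh_u>0$, because the walk eventually stops. It follows that

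$$K(u,r)=|G(u,r)-\gamma_r|=|B(u,r)-h_u\gamma_r|$$

satisfies

$$K(u,r)\le H,\qquad\sum_uK(u,r)\le2H,\qquad E\sum_rK(\pi r,r)\le2H^2+H.\tag{12}$$

For the last inequality, we have $\sum_rh_{\pi r}\gamma_r\le H$, while Theorem A.4 gives

$$E\sum_rB(\pi r,r)=\sum_{j\ge1}\lambda^{j-1}E\operatorname{tr}\big((\Pi T)^j\big)\le\sum_{j\ge1}2j\lambda^{j-1}=2H^2.$$

The walks under π and $\pi'$ differ only when they arrive along a piece in $Z$ and decline to jump. Apply the identity

$$(I-Q')^{-1}-(I-Q)^{-1}=(I-Q')^{-1}(Q'-Q)(I-Q)^{-1}$$

to their transition matrices. For every piece $v$, it gives

$$\nu'_v-\nu_v=\lambda\sum_{u\in Z}\nu'_u\big(G(\pi'u,v)-G(\pi u,v)\big),\tag{13}$$

and it also gives

$$X'-X=\lambda\sum_{u\in Z}\nu'_u\big(U_{\pi'u}-U_{\pi u}\big).\tag{14}$$

Subtract $\gamma_v$ from each value of $G$ in (13), and collect terms using $\pi'Z=\pi Z$. Each coefficient is then a difference of two nonnegative numbers $\nu'_u$, so

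$$|\nu'_v-\nu_v|\le\Big(\max_{u\in Z}\nu'_u\Big)\sum_{u\in\pi Z}K(u,v).\tag{15}$$

Take $v=r$. For $j\ge2$, the three elements of $\pi Z$ are $\pi r$, $s$ and $\pi^{l+1}r$. By (12) and the spacing property,

$$E\langle|\nu'_r-\nu_r|\rangle\le W\Big(2H^2+H+\frac d{d-1}\,6H\Big)\le15H^2W.$$

Equation (11) therefore implies

$$E\{\phi Y_a\}\le17H^2W+E\langle|\phi'-\phi|\,\nu'_r\,|\xi_s|\rangle.\tag{16}$$

We now average over the pieces, keeping only the conditioning on the multigraph. The choices $\phi=\pm1$ give $|EY_a|\le17H^3/k$. By (9),

$$E\sum_t\nu(t)\xi(t)^2\le1+2\kappa\le3.$$

Using (10) and the inequality $\lambda\nu(t^-)\le\nu(t)\le W$, we conclude that

$$\sum_aE\langle(\lambda\nu'_r\xi_s)^2\rangle=E\sum_t\big(\lambda\nu(t^-)\xi(t)\big)^2\le3W.\tag{17}$$

*Step 4: The fluctuations.* Interchanging π and $\pi'$ in (15), and using the first bound in (12), gives $\max_Z\nu'\le4H\max_Z\nu$. Put $D_u=U_u-P_\lambda(a)$, and let $\overline{D^2}$ be the mean of $D_u^2$ over the pieces. Collecting terms in (14) as before,

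$$(X'-X)^2\le\lambda^2\Big(\max_Z\nu'\Big)^2\Big(\sum_{u\in Z}|D_{\pi u}|\Big)^2\le12\lambda^2WH\Big(\sum_{u\in Z}\nu_u\Big)\Big(\sum_{u\in Z}D_{\pi u}^2\Big).$$

Expand the last product into nine terms and sum over $r$ and $s$. In each of the three diagonal terms, each piece occurs $d-2$ times. In each of the six others, each ordered pair of pieces occurs at most twice, by the spacing property. Hence

$$\langle(X'-X)^2\rangle\le12\lambda^2WH\cdot24\sum_r\nu_r\big(D_{\pi r}^2+\overline{D^2}\big).$$

Along the λ-walk, $U$ is a martingale that ends in $[0,1]$, so the expected sum of its conditional variances is at most $1/4$. After an arrival along $r$, the conditional variance is $\lambda(1-\lambda)D_{\pi r}^2+(1-\lambda)\overline{D^2}$. Summing over all states gives

$$\lambda\sum_a\sum_r\nu_r\big(D_{\pi r}^2+\overline{D^2}\big)\le H/4,$$

and therefore

$$\sum_a\langle(X'-X)^2\rangle\le72WH^2.\tag{18}$$

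Finally, let φ be $X/\rho$ truncated to $[-1,1]$, where $\rho>0$. Then $|X|\le\phi X+\rho/4$ and $|\phi'-\phi|\le|X'-X|/\rho$. Multiply (16) by λ, sum over $a$, and apply the Cauchy–Schwarz inequality with (17) and (18). By (8), the result is

$$E|X|\le\frac\rho4+\kappa+\frac{\sqrt{72WH^2\cdot3W}}{\rho}\le\frac\rho4+\kappa+\frac{15H^2}{k\rho}.$$

The choice $\rho=8H/\sqrt k$ proves (7). ■

## 5. Scope of the bounds

Fix $0<\lambda<1$ and $n\ge4$. Theorems 2 and 3 determine how many sequences must begin at a state to guarantee mean absolute error ε there, on all chains with at most $n$ nonterminal states. For ε below a constant depending only on λ, the number is

$$\Theta\left(\frac1{\epsilon^2}+\frac n\epsilon\right),$$

with constants depending only on λ. (When $k<n$, apply the lower bound to a chain with fewer states.) For $\lambda\le1/2$ and $4\le n\le k$, the two error bounds agree up to an absolute constant, including their dependence on λ. The same results hold for least-squares TD(λ) (Boyan, 2002), which solves (1) directly.

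Several limitations should be noted. As λ approaches 1, the bounds differ by a power of $1/(1-\lambda)$, and we have not closed this gap. Theorem 3 counts the sequences that begin at a state, and not those that merely pass through it. The constants in the examples are very unfavorable, so the examples rule out general guarantees without showing that large errors are common. Finally, nothing here concerns discounted outcomes or a single presentation of the data, where Sutton found an intermediate λ to be best.

## 6. Related research

### 6.1 Convergence and approximation

Dayan (1992) extended Sutton's convergence theorem to general λ, and Tsitsiklis and Van Roy (1997) treated linear function approximation. These results fix the chain and let the experience grow, so they are consistent with ours. The counterexample of Bertsekas (1995) depends on an inadequate representation. Our examples have no approximation error.

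### 6.2 Finite training sets

The closest work is that of Grünewälder and Obermayer (2011), which builds on Singh and Sutton (1996). They show that the maximum-likelihood predictions are the best unbiased ones on acyclic chains, and on undiscounted chains under a full-information condition. They also show that cycles can bias TD estimates, and they give examples showing that TD and Monte Carlo estimates admit no general ordering. Our accessory Theorem A.2 uses their idea of conditioning a Monte Carlo estimate on the transition counts. Theorem 1 goes beyond a failure of ordering: it gives nearly the largest possible error, at arbitrarily large sample sizes, on problems that both extremes solve.

Tagorti and Scherrer (2015) bound the error of least-squares TD(λ) for discounted problems. Their bound depends on mixing and on the smallest eigenvalue of the feature Gram matrix, which for a lookup table is the probability of the rarest state. Theorem 3 involves neither quantity. Cheikhi and Russo (2023) characterize the asymptotic advantage of batch TD(0) over Monte Carlo estimation. Mou and Qian (2024) show that this advantage may be unavailable from a finite sample. Their minimax lower bound applies to all estimators, whereas ours separates particular procedures from the sample mean.

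Singh and Dayan (1998) compute error curves for incremental procedures. Kearns and Singh (2000), and recently Pan and Schölkopf (2026), analyze phased updates with fresh samples in each phase. The bias studied here comes from reusing a fixed sample.

### 6.3 Sources of the techniques

That rearrangements with the same transition counts are equally likely is classical (Whittle, 1955; Diaconis & Freedman, 1980). Kandel et al. (1996) use exchanges of blocks to sample such rearrangements. Identity (10) and its use follow the pattern of Stein's method for permutations (Bolthausen, 1984; Chatterjee, 2007). The decoding of λ from frequencies in Theorem 1 is modeled on Bernstein's proof of the Weierstrass approximation theorem.

## 7. Conclusion

Under repeated presentations, the accuracy of TD(0) and TD(1) does not carry over to the procedures between them. For bounded final outcomes, both extremes estimate the value of a starting state with an error bound independent of the size of the chain. Every fixed intermediate λ incurs an additional worst-case error of order $n/k$, for $n\le k$. When the chain is large enough relative to the training set, the error can follow any continuous curve in $[0,1]$ that vanishes at the extremes. Any theorem that explains the orderly curve of the original random-walk experiment must therefore use more than the Markov property and an exact representation.

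## References

Bertsekas, D. P. (1995). A counterexample to temporal differences learning. *Neural Computation*, *7*, 270–279.

Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, *66*, 379–386.

Boyan, J. A. (2002). Technical update: Least-squares temporal difference learning. *Machine Learning*, *49*, 233–246.

Chatterjee, S. (2007). Stein's method for concentration inequalities. *Probability Theory and Related Fields*, *138*, 305–321.

Cheikhi, D., & Russo, D. (2023). On the statistical benefits of temporal difference learning. *International Conference on Machine Learning*. arXiv:2301.13289.

Dayan, P. (1992). The convergence of TD(λ) for general λ. *Machine Learning*, *8*, 341–362.

Diaconis, P., & Freedman, D. (1980). De Finetti's theorem for Markov chains. *Annals of Probability*, *8*, 115–130.

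Grünewälder, S., & Obermayer, K. (2011). The optimal unbiased value estimator and its relation to LSTD, TD and MC. *Machine Learning*, *83*, 289–330. arXiv:0908.3458.

Kandel, D., Matias, Y., Unger, R., & Winkler, P. (1996). Shuffling biological sequences. *Discrete Applied Mathematics*, *71*, 171–185.

Kearns, M., & Singh, S. (2000). Bias-variance error bounds for temporal difference updates. *Conference on Computational Learning Theory*.

Mou, W., & Qian, J. (2024). Temporal difference learning adapts to incomplete coverage: An oracle inequality over subgraphs. arXiv:2411.09731.

Pan, H.-R., & Schölkopf, B. (2026). On the variance of temporal difference learning and its reduction using control variates. arXiv:2606.20357.

Singh, S., & Dayan, P. (1998). Analytical mean squared error curves for temporal difference learning. *Machine Learning*, *32*, 5–40.

Singh, S. P., & Sutton, R. S. (1996). Reinforcement learning with replacing eligibility traces. *Machine Learning*, *22*, 123–158.

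Sutton, R. S. (1988). Learning to predict by the methods of temporal differences. *Machine Learning*, *3*, 9–44.

Tagorti, M., & Scherrer, B. (2015). On the rate of convergence and error bounds for LSTD(λ). *International Conference on Machine Learning*. arXiv:1405.3229.

Tsitsiklis, J. N., & Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, *42*, 674–690.

Watkins, C. J. C. H. (1989). *Learning from delayed rewards*. Doctoral dissertation, University of Cambridge.

Whittle, P. (1955). Some distribution and moment formulae for the Markov chain. *Journal of the Royal Statistical Society, Series B*, *17*, 235–242.

## Appendix: Accessory theorems

**Theorem A.1** *For any training set with linearly independent observation vectors, any $\lambda\in[0,1]$, and all sufficiently small $\alpha>0$, the predictions at visited states converge under repeated presentations to the unique solution of (1).*

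PROOF: Let Γ be the Gram matrix of the observation vectors of the visited states, and let $e_a$ be the unit vector for state $a$. A presentation changes the prediction vector $P$ by $\alpha\Gamma(b-AP)$. Here $AP=b$ is (1) with $U$ eliminated, and

$$A=\sum_te_{q_t}\Big(e_{q_t}-(1-\lambda)\sum_{j\ge1}\lambda^{j-1}e_{q_{t+j}}\Big)^T.$$

The inner sum runs over the later visits of the same sequence, and $0^0=1$.

The off-diagonal entries of $A$ are nonpositive. A visit with $j$ later visits contributes $\lambda^j$ to the row sum of its state. A visit with $j$ earlier visits contributes $\lambda^j$ to the column sum. Thus $S=A+A^T$ has nonnegative row sums $s_a$, and

$$y^TSy=\sum_as_ay_a^2+\sum_{a<a'}|S_{aa'}|(y_a-y_{a'})^2.$$

For $\lambda<1$, this vanishes only if $y$ is constant along every sequence and zero at its last state. For $\lambda=1$, the matrix $A$ is diagonal with positive entries. So $A$ is positive definite.

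The matrix $\Gamma A$ is similar to $\Gamma^{1/2}A\Gamma^{1/2}$, so its eigenvalues have positive real parts. As in Sutton's proof, $I-\alpha\Gamma A$ then has spectral radius less than 1 for small α. ■

**Theorem A.2** *If $k\ge1$ sequences begin at $i$, then $P_0(i)$ and $P_1(i)$ both have mean $V(i)$. Their variances are at most $1/(4k)$ and $1/(2k)$, respectively.*

PROOF: Let $\mathcal C$ record the transition counts and the multiset of pairs (last nonterminal state, outcome). It determines $P_0$. Define ξ as in Step 1 of the proof of Theorem 3, and let $S_{r,a}$ be its sum over the visits to $a$ in sequence $r$. Then $\sum_rS_{r,a}=0$.

Reveal each sequence up to its first visit to $a$, or entirely if it has none. The unrevealed continuations are independent and identically distributed. Permuting them does not change $\mathcal C$, so they remain exchangeable given $\mathcal C$. The corresponding sums $S_{r,a}$ therefore have equal conditional means, which must be zero.

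For a sequence $r$ beginning at $i$, we have $z_r-P_0(i)=\sum_aS_{r,a}$. Thus $P_0(i)$ is the conditional expectation, given $\mathcal C$, of the mean outcome of these $k$ sequences. This proves the claims about $P_0$.

For $P_1$, condition on the number $k'\ge k$ of sequences that visit $i$. Their numbers of visits $K_r$ are independent geometric variables with a common distribution, and are independent of their outcomes. Those outcomes are independent with mean $V(i)$, and

$$P_1(i)=\frac{\sum_rK_rz_r}{\sum_rK_r}.$$

Given $\sum_rK_r=s$, the $K_r$ form a uniformly random composition of $s$ into $k'$ positive parts. Hence

$$E\sum_rK_r^2=\frac{2s(s+1)}{k'+1}-s\le\frac{2s^2}{k}.$$

Each outcome has variance at most $1/4$, and the claims follow. ■

**Theorem A.3** *The map $\lambda\mapsto(\beta(\lambda),\beta(\lambda^2))$ is one-to-one and nonzero on $(0,1)$.*

PROOF: Both coordinates are positive, and

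$$\frac{\beta(\lambda^2)}{\beta(\lambda)}=\frac{\lambda(1+\lambda)^2(3-\lambda)(3+\lambda^2)}{(3-\lambda^2)(3+\lambda^4)}.$$

The logarithmic derivative of this ratio is at least

$$\frac1\lambda+\frac2{1+\lambda}-\frac1{3-\lambda}-\frac{4\lambda^3}{3+\lambda^4}\ge1+1-\frac12-1>0.$$

The ratio is therefore strictly increasing. ■

**Theorem A.4** *Let $T$ be a nonnegative $d\times d$ matrix whose row and column sums are at most 1. If Π is the matrix of a uniformly random $d$-cycle π, then $E\operatorname{tr}\big((\Pi T)^j\big)\le2j$ for every $j\ge1$.*

PROOF: The trace is at most $d$, so suppose that $j\le d/2$. Starting from $r_0$, let $u_m=\pi r_{m-1}$ and draw $r_m$ from row $u_m$ of $T$, stopping with the missing probability. The expected diagonal entry at $r_0$ is $E\,T(u_j,r_0)$, counted as zero if the process has stopped.

Reveal values of π only when they are needed. At most $j$ values are revealed in reaching $u_j$, and $u_j$ is one of them. Given the past, each newly revealed value $u$ is uniform on a set of at least $d-j$ indices. The column bound shows that $T(u,r_0)$ then has conditional mean at most $1/(d-j)$. The expected diagonal entry is therefore at most $j/(d-j)\le2j/d$. Summing over $r_0$ completes the proof. ■
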